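# Ultrahigh dimensional classification with exchangeable features: iterated screening is optimal up to a universal constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated screening scores features one at a time, given those already chosen. How many more observations does it need than a search over all subsets? For a binary response we show that a universal constant factor suffices, under three conditions. The $p$ features are exchangeable within known groups of size at least $\sqrt p$. The response follows a binary regression with a concave log-likelihood and at most $s$ active features. The dimension is ultrahigh: $\log p\gtrsim s\log n+\log^2 n$, when the coefficients, the features and the number of groups are polynomially bounded in the sample size $n$.

The comparison holds for each model separately. Suppose that some procedure, knowing everything except the positions of the active features, can reduce the dimension to $p^{1/4}$ without losing one. Then a variant of iterated sure independence screening selects the exact model from a constant times as many observations. It does not know the link, the coefficients or the feature distribution, and it needs no condition on eigenvalues, margins or class balance. The proof rests on a distribution-free inequality between marginal and joint information. For linear and Poisson regression no such constant exists.

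**Mathematics Subject Classification:** 62J12, 62B10, 60E15.

**Keywords and Phrases:** Classification, exchangeability, feature screening, instance optimality, mutual information.

## 1 Introduction

When there are far more features than observations, even a search over pairs may be too expensive. Sure independence screening (Fan and Lv, 2008) therefore ranks features by their marginal utilities. It misses features whose effect appears only in the presence of others. Fan, Samworth and Wu (2008) addressed this for general pseudo-likelihoods, and for classification in particular. Their version of iterated sure independence screening (ISIS) ranks each feature by what it adds to the current model.

ISIS still examines one new feature at a time, and the active features not yet found act as noise. This paper asks how much statistical efficiency is lost in this way.

Most existing theory gives sufficient conditions for success. Fan and Song (2010) and Barut, Fan and Verhasselt (2016) treat one round of screening in generalized linear models. Wang (2009) and Zhang, Jiang and Lan (2018) treat iterative methods in the linear model under eigenvalue conditions. Elenberg et al. (2018), following Das and Kempe (2011), compare single-feature gains with joint gains through a ratio of curvatures. In binary regression this ratio can be arbitrarily poor when coefficients are large or features are rare. For Gaussian features, Matsumoto and Mazumdar (2022) obtain near-optimal worst-case estimation rates from noiseless binary responses.

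A separate literature ignores computation. For independent features it expresses the required sample size through conditional mutual informations (Jin, Kim and Rao, 2011; Aksoylar, Atia and Saligrama, 2017; Scarlett and Cevher, 2017). Jin, Kim and Rao point out that sequential selection resembles successive decoding of a multiple-access channel. In standard group testing designs, decoding items separately is known to lose only a constant factor (Malyutov and Mateev, 1980; Scarlett and Cevher, 2018).

We show that a bounded loss is a general property of binary responses.

1. **Marginal utilities add up.** In any binary regression with independent features and a concave log-likelihood, the marginal informations sum to at least a universal fraction of the joint information (Theorem 1). The fraction does not depend on the class proportions or the signal strength. This is essential for iteration, since conditioning on recruited features can make either one extreme.
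2. **Iterated screening is optimal for each model.** For features exchangeable within large groups, one information rate $R$ limits every screening procedure (Theorem 2). In ultrahigh dimension a variant of ISIS attains this limit up to a universal constant, without knowing the link (Theorem 3 and Corollary 1).
3. **This fails for unbounded responses.** In linear and Poisson regression, one-at-a-time procedures can lose an arbitrarily large factor, even with two active and independent Gaussian features (Proposition 1).

Our variant differs from the original ISIS in its utility, which averages over the features not yet found instead of omitting them. Its cost is linear in $p$ but exponential in $s$, so it is a theoretical procedure. The constants are not optimized.

Section 2 describes the method. Sections 3, 4 and 5 prove the three results. Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence, with natural logarithms.

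## 2 Iterated screening for exchangeable features

### 2.1 The model and its information rate

We observe $n$ independent copies $(\mathbf x_i,Y_i)$ of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)$ and

$$P(Y=1\mid \mathbf x)=G\Big(\beta_0+\sum_{j\in S}\beta_jX_j\Big),\qquad 1\le |S|\le s .$$

We use the following conditions.

**(A1)** The features are divided into $L$ known groups, each of size at least $m$. The law of $\mathbf x$ is invariant under permutations within groups.

**(A2)** $G$ is a differentiable distribution function with $0<G<1$, and both $\log G$ and $\log(1-G)$ are concave.

**(A3)** We have $n\ge12$, $s\le n$, $m\ge n^4$ and $G'\le1$. For a known $B\ge1$ and all $j$,
$$|\beta_j|\le B,\qquad P(|X_j|>B)\le n^{-3},\qquad G(-B)+1-G(B)\le n^{-2}.$$

Condition (A2) says that the log-likelihood is concave in $\beta$. It covers the logistic, probit and complementary log-log links. In (A3), the bound on $G'$ fixes a scale, and $B$ enters the sample size only through its logarithm.

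Condition (A1) allows strong dependence. For example, the features in each group may be independent and identically distributed given an arbitrary latent variable shared by all groups. It also allows hidden features. Take standard Gaussian features with common correlation $1/2$ and an index proportional to $X_1+X_2+X_3-\frac32X_4$. Then $X_4$ is independent of $Y$, while every inactive feature is correlated with $Y$.

The exchangeability condition of Fan, Samworth and Wu concerns only the inactive features. Ours includes the active ones, so it does not cover their simulation designs in which $X_4$ is itself the common factor.

Let $g(j)$ be the group of feature $j$. Let $F_g$ be the empirical distribution of the entries of $\mathbf x$ in group $g$, and put $Z=(F_1,\dots,F_L)$. For observation $i$ we write $F_{i,g}$ and $Z_i$. By (A1), given $Z$ the entries of each group are arranged uniformly at random. The *information rate* of the model is

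$$R=\min_{\emptyset\ne A\subseteq S}\frac{I(Y;X_A\mid X_{S\setminus A},Z)}{|A|}. \tag{1}$$

### 2.2 Feature ranking by integrated utilities

Put $\eta=1/(Bn^3)$, $\mathcal L=\eta\mathbb Z\cap[-B,B]$ and $k_0=\lceil\log_2(2Bn^2)\rceil$. Let $[x]\in\mathcal L$ be the result of clipping $x$ to $[-B,B]$ and rounding towards zero.

Let $M$ be the set of features recruited so far. A *configuration* $\theta$ consists of:

- coefficients $b_0,\dots,b_s\in\mathcal L$;
- for each $l=1,\dots,s-1$, either a feature in $M$ or a group;
- a step function $\gamma=\sum_{k=0}^{k_0}2^{-k}\mathbf 1_{I_k}$, where the $I_k$ are possibly empty intervals with endpoints in $\mathcal L$.

The step function defines a pseudo-likelihood $\Gamma(1,t)=\int_{-\infty}^t\gamma$ and $\Gamma(0,t)=\int_t^\infty\gamma$. For observation $i$, set $\xi_l=X_{ik}$ if slot $l$ holds the feature $k$. If it holds the group $g$, draw $\xi_l$ from $F_{i,g}$, independently across slots. Define

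$$q_i^\theta(x)=\mathbb E_\xi\,\Gamma\Big(Y_i,\ b_0+\sum_{l<s}b_l[\xi_l]+b_s[x]\Big).$$

Thus random entries of the same observation stand in for active features that have not been found. The utility of a feature $j\notin M$ is

$$U_j(M)=\max_\theta\sum_{i=1}^n\log\Big\{\frac78+\frac18\cdot\frac{q_i^\theta(X_{ij})}{\int q_i^\theta\,dF_{i,g(j)}}\Big\}, \tag{2}$$

where the ratio is taken to be one if its denominator vanishes. Calibrating by the conditional law of the feature is in the spirit of the conditional randomization test (Candès et al., 2018).

### 2.3 Iterative feature selection

When $|M|\le s$, the number of configurations is at most $N=(s+L)^s(3B^2n^3)^{s+2k_0+3}$. Note that $\log N\le C\Delta$, where

$$\Delta=s\log(nBL)+\log^2(nB).$$

Set $\lambda=\log(npN)$ and $M_0=\emptyset$, and iterate

$$M_{t+1}=M_t\cup\{j\notin M_t:U_j(M_t)>\lambda\}.$$

The output is $\widehat S=M_s$. If some $M_t$ has more than $s$ elements, we stop and output the empty set.

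A configuration may ignore recruited features, so $U_j(M)$ increases with $M$. Each $q_i^\theta$ can be tabulated on $\mathcal L$ by lattice convolutions in $(nB)^C$ operations. The whole procedure therefore takes at most $p\,e^{C\Delta}$ arithmetic operations. This is $p^{1+o(1)}$ when $\Delta=o(\log p)$, whereas exhaustive search examines $\binom ps$ models.

## 3 Marginal and joint utilities

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $G$ satisfy (A2), let $V_1,\dots,V_k$ be independent real random variables, and let $P(Y=1\mid V)=G(V_1+\dots+V_k)$. Then*

$$I(Y;V_1,\dots,V_k)\le C_0\sum_{j=1}^kI(Y;V_j).$$

An intercept can be absorbed into $V_1$. The closest earlier results concern noiseless halfspaces on the uniform cube. Gotsman and Linial (1994) showed that balanced halfspaces have first-order variance bounded away from zero. Keller and Klein (2019) proved the lower bound $c\varepsilon^2\log(1/\varepsilon)$ for halfspaces of probability $\varepsilon\le1/2$. That bound follows from Theorem 1 by letting the link steepen and bounding information by $\chi^2$.

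### 3.1 Reduction to one class

Approximate each $V_j$ pointwise by finitely valued functions of it. Both sides of the inequality converge by dominated convergence, so we may assume that the $V_j$ take finitely many values.

Put $T=\sum_jV_j$, $T_{-j}=T-V_j$ and $\varepsilon=\mathbb EG(T)$. By exchanging the classes we may assume $\varepsilon\le1/2$. Let $\phi(x)=x\log x-x+1$, and for $u\ge0$ let

$$\mathrm{Ent}(u)=\mathbb Eu\log u-\mathbb Eu\log\mathbb Eu=\inf_{a>0}a\,\mathbb E\phi(u/a).$$

We use the elementary bounds

$$\max\Big\{(\sqrt x-1)^2,\ \frac{(x-1)^2}{2\max(1,x)}\Big\}\le\phi(x)\le(x-1)^2, \tag{3}$$

$$\phi(1+x/\kappa)\ge\frac{\phi(1+x)}{2\kappa^2}\qquad(x\ge-1,\ \kappa\ge1). \tag{4}$$

For $x\le0$, (4) follows from (3). For $x>0$ it holds because $\phi(1+x)/x^2$ is decreasing. We also use the standard change-of-measure bound

$$Q(E)\log\{1/P(E)\}\le \mathrm{KL}(Q\|P)+\log2, \tag{5}$$

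and Harris's inequality: increasing functions of independent variables are nonnegatively correlated.

Define

$$f=G(T)/\varepsilon,\quad h_j=\mathbb E(f\mid V_j),\quad D=\mathbb E\phi(f),\quad K_j=\mathbb E\phi(h_j),\quad K=\sum_jK_j .$$

Keeping only the class $Y=1$ gives $\sum_jI(Y;V_j)\ge\varepsilon K$. On the other hand, (3) and $f\le1/\varepsilon$ give

$$I(Y;V)=\varepsilon D+(1-\varepsilon)\,\mathbb E\phi\Big(\frac{1-\varepsilon f}{1-\varepsilon}\Big)\le\varepsilon D+2\varepsilon^2\,\mathbb E(f-1)^2\le5\varepsilon D .$$

It therefore suffices to prove that $D\le CK$. The first lemma says that monotone effects cannot cancel.

**Lemma 1.** *Let $u,w\ge0$ be functions of one random variable that are both increasing or both decreasing. If $\mathbb E(u+w)\le\kappa\,\mathbb Eu$, then $\mathrm{Ent}(u)\le2\kappa\,\mathrm{Ent}(u+w)$.*

*Proof.* We may assume $\mathbb Eu=1$ and $a=\mathbb Ew>0$. By convexity of $x\log x$,

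$$\mathrm{Ent}(u+w)\ge\mathrm{Ent}(u+a)+\mathbb E\{(w-a)\log(u+a)\}.$$

The last term is nonnegative by Harris's inequality. By (4),
$$\mathrm{Ent}(u+a)=(1+a)\,\mathbb E\phi\Big(1+\frac{u-1}{1+a}\Big)\ge\frac{\mathrm{Ent}(u)}{2(1+a)}. \qquad\square$$

### 3.2 Strong signals

We use the following inequality of Feige (2006, Theorem 1). If $W_l\ge0$ are independent with means at most one, then for every $\delta>0$,

$$P\Big(\sum_lW_l<\sum_l\mathbb EW_l+\delta\Big)\ge\min\Big\{\frac{\delta}{1+\delta},\frac1{13}\Big\}. \tag{6}$$

**Lemma 2.** $D\le C(K+1)$.

*Proof.* Let $Q$ have density $f$ with respect to $P$. Let $c_j$ be a median of $V_j$ under $Q$, and put $x_j=V_j-c_j$. Let $r$ be the smallest nonnegative number with $\sum_jQ(x_j>r)\le1/4$. Then

$$\sum_jQ(x_j>r)\le\tfrac14\le\sum_jQ(x_j\ge r). \tag{7}$$

Put $E_j=\{x_j\le r\}$, $E=\bigcap_jE_j$ and $Q'=Q(\cdot\mid E)$. Define

$$\mu_j=\mathbb E_{Q'}V_j,\qquad a=\sum_j\mu_j,\qquad y_j=V_j-\mu_j .$$

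Since $Q(E)\ge3/4$, both $\{x_j\le0\}$ and $\{x_j\ge0\}$ have $Q'$-probability at least $1/3$. Hence $\mu_j\le c_j+2r/3$, and

$$y_j\ge r/3\quad\text{whenever }x_j\ge r. \tag{8}$$

*Step 1: truncation keeps the marginal divergences small.* Let $\nu$ be the product of the marginals $Q_j'$ of $Q'$. On $E_j$ write $h_j=u+w$, where $u=\mathbb E(f\prod_{l\ne j}\mathbf 1_{E_l}\mid V_j)$. Both $u$ and $w$ are nonnegative and increasing.

Under $P(\cdot\mid E_j)$, the mean of $u$ is $Q(E)/P(E_j)$, and the mean of $h_j$ is at most $4/3$ times this. Under the same measure, $\mathrm{Ent}(h_j)\le K_j/P(E_j)$. The density of $Q'_j$ is proportional to $u$, so Lemma 1 gives

$$\mathrm{KL}(Q_j'\|P_j)\le4K_j+\log\{1/P(E_j)\}.$$

Harris's inequality gives $\prod_jP(E_j)=P(E)\ge Q(E)\ge3/4$. Therefore $\mathrm{KL}(\nu\|P)\le4K+1$.

*Step 2: large values have large marginal effects.* We claim that for every $j$,

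$$\nu\Big(\sum_{l\ne j}y_l\ge-r/6\Big)\ge\frac1{39}. \tag{9}$$

Let $b=\max\{0,\max_{l\ne j}(c_l-\mu_l)\}$. Under $\nu$ the $y_l$, $l\neq j$, are independent, centered and at most $r+b$. The claim is trivial if $r+b=0$. Otherwise apply (6) to $W_l=1-y_l/(r+b)$ with $\delta=1/6$. It shows that the sum of any subfamily of these $y_l$ is at least $-(r+b)/6$ with probability at least $1/13$.

This proves (9) if $b=0$. If $b>0$, set aside an index $l$ attaining $b$. For that index, $y_l\ge b$ with probability at least $1/3$, independently of the others. This proves (9) in general.

By (5) and Step 1, the event in (9) has $P$-probability at least $e^{-K'}$, where $K'=39(4K+2)$. Let $\psi=\log(G/\varepsilon)$, which is concave and increasing. If $x_j\ge r$, then (8) gives $y_j-r/6\ge y_j/2\ge0$, and hence

$$\log h_j\ge\psi(a+y_j/2)-K'\ge\psi(a)-K'. \tag{10}$$

Since $\phi(h)\ge h(\log h-1)$, (7) and (10) imply $\psi(a)\le4K+K'+1$. In the other direction, Jensen's inequality gives $\psi(a)\ge\mathbb E_{Q'}\log f=\mathrm{KL}(Q'\|P)+\log Q(E)$. Thus

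$$-1\le\psi(a)\le C(K+1). \tag{11}$$

*Step 3: restoring the large values.* Let $J=\{j:x_j>r\}$. Under $Q$, condition on $J$ and $V_J$, and put $t=\sum_{j\in J}V_j$ and $T^\circ=\sum_{l\notin J}V_l$. The remaining variables have law $P(\cdot\mid\bigcap_{l\notin J}E_l)$ tilted by $G(T^\circ+t)$.

Under $Q'$, given the values of the variables in the same set $J$, the tilt is instead $G(T^\circ+t')$ for some $t'\le t$. By log-concavity, $G(T^\circ+t)/G(T^\circ+t')$ is decreasing in $T^\circ$. So the mean of $T^\circ$ under the first tilt is at most its mean under the second. Averaging over $Q'$ gives

$$\mathbb E_Q(T\mid J,V_J)\le a+\sum_{j\in J}y_j .$$

Put $\chi(y)=\psi(a+y)-\psi(a)$. On $[0,\infty)$ this function is subadditive and satisfies $\chi(y)\le2\chi(y/2)$. Jensen's inequality, (10) and (11) give

$$D=\mathbb E_Q\psi(T)\le\psi(a)+\sum_j\mathbb E_Q\{\chi(y_j);\,x_j>r\}\le\psi(a)+2\sum_j\mathbb E_Q\{\log h_j+K'+1;\,x_j>r\}.$$

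Since $h\log h\le\phi(h)+h$, (7) bounds the last sum by $K+(K'+2)/4$. $\square$

### 3.3 Weak signals

It remains to remove the additive constant from Lemma 2. Condition (A2) forces $G'>0$, so $K=0$ only when every $V_j$ is constant. We may therefore assume $K>0$. The next lemma applies the Khintchine argument of Gotsman and Linial after symmetrization.

**Lemma 3.** *If $K\le1$, then $\mathbb E|f-1|\le CK^{1/3}$.*

*Proof.* Let $V'$ be an independent copy of $V$, with corresponding $T'$ and $f'$. Let $\Omega$ denote the collection of unordered pairs $\{V_j,V_j'\}$. Write $V_j-V_j'=2\sigma_jd_j$, where $d_j\ge0$ and the signs $\sigma_j$ are independent and uniform given $\Omega$.

Put $\Xi=\sum_j\sigma_jd_j$, so that $T-T'=2\Xi$, while $T+T'$ is determined by $\Omega$. Given $\Omega$, the quantity $|f-f'|$ is thus an increasing function of $|\Xi|$. Let $e_j=\mathbb E(\sigma_jf\mid\Omega)$, which is nonnegative. The Harris and Khintchine inequalities give

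$$\sum_je_jd_j=\tfrac12\,\mathbb E\big(|\Xi|\,|f-f'|\ \big|\ \Omega\big)\ge\tfrac14\|d\|_2\,\mathbb E\big(|f-f'|\ \big|\ \Omega\big).$$

For $r>0$ put $\alpha_j=\min(d_j/r,1)$ and $\omega(r)=\sum_j\mathbb E\alpha_j^2$. Then $\alpha_j\ge d_j/\max(r,\|d\|_2)$ and $\mathbb E e_j\alpha_j=\mathbb E\sigma_j\alpha_j(h_j-1)$. By (3), $|h-1|\le2\sqrt{\phi(h)}+\phi(h)$. Hence, by Cauchy–Schwarz,

$$\mathbb E\big\{|f-f'|\min(1,\|d\|_2/r)\big\}\le4\sum_j\mathbb Ee_j\alpha_j\le8\sqrt{\omega(r)K}+4K. \tag{12}$$

Let $\Lambda=4K^{-1/3}$. If $\omega(r)\le\Lambda$ for all $r$, let $r\to0$ in (12). Since $f=f'$ when $d=0$, we obtain $\mathbb E|f-f'|\le CK^{1/3}$.

Otherwise choose $r$ with $\omega(r)=\Lambda$. Then

$$P(\|d\|_2<r)\le e\,\mathbb E e^{-\sum_j\alpha_j^2}\le e^{1-\Lambda/2}\le e^{-\Lambda/4}.$$

By (5) and Lemma 2, this event contributes at most $8(D+1)/\Lambda\le CK^{1/3}$ to $\mathbb E|f-f'|$. Its complement is controlled by (12). Finally, $\mathbb E|f-1|\le\mathbb E|f-f'|$. $\square$

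**Lemma 4.** *There is a universal $c_0>0$ such that $K\le c_0$ implies $D\le CK$.*

*Proof.* Shift and rescale the index so that $G(0)=G'(0)=\varepsilon$. Put $\rho=G/\varepsilon$, so that $f=\rho(T)$.

Concavity of $\log G$ gives $\rho(x)\le e^x$, with $\rho'\ge\rho$ for $x\le0$ and $\rho'\le\rho$ for $x\ge0$. The hazard $G'/(1-G)$ is increasing, so $\rho'\le2$ for $x\le0$ and $\rho'(x)\ge1-e^x/2$ for $x\ge0$. Together these give

$$\rho'\le2\ \text{ on }(-\infty,\tfrac14],\qquad \rho'\ge\tfrac13\ \text{ on }[-\tfrac14,\tfrac14]. \tag{13}$$

By Lemma 3 and (13), $P(|T|>0.01)\le0.01$ if $c_0$ is small.

Now let $c_j$ be a median of $V_j$ under $P$, and put $x_j=V_j-c_j$. By independence, $P(|T_{-j}+c_j|>0.01)\le0.02$. Hence (13) gives

$$|h_j(c_j+x)-h_j(c_j)|\ge c\min(|x|,1).$$

With probability at least $1/2$, an independent copy $V_j'$ lies weakly on the other side of $c_j$ from $V_j$. In that case $|h_j(V_j)-h_j(V'_j)|\ge c\min(|x_j|,1)$. Since $\phi(h)\ge c\min\{(h-1)^2,1\}$, it follows that

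$$\sum_j\mathbb E\min(x_j^2,1)\le CK. \tag{14}$$

Let $z_j$ be $x_j\mathbf 1\{|x_j|\le1\}$ minus its mean, and put $W=\sum_jz_j$. For a constant $t_1$,

$$T=t_1+W+\sum_jx_j\mathbf 1\{|x_j|>1\}.$$

By (14), both $\mathbb EW^2$ and $\sum_jP(|x_j|>1)$ are at most $CK$. So $|t_1|\le0.02$ if $c_0$ is small.

Put $\rho_1(x)=\rho(t_1+x)/\rho(t_1)$ and $F=f/\rho(t_1)$. Then $D=\mathrm{Ent}(f)\le2\,\mathbb E\phi(F)$. By (13), $\rho_1(x)\ge1-3|x|$ for $x\le0$. Thus

$$\mathbb E\{\phi(F);F<1\}\le9\,\mathbb EW^2+\sum_jP(|x_j|>1)\le CK .$$

On $[0,\infty)$, log-concavity makes $\rho_1$ submultiplicative and gives $\rho_1(x)\le e^{3x}$. Let $\pi_j=\rho_1(x_j)$ if $x_j>1$, and $\pi_j=1$ otherwise. Then

$$F\le\max_{t\in\{0,3\}}\ \prod_je^{tz_j}\pi_j .$$

Since $\phi$ increases on $[1,\infty)$, it suffices to show $\mathbb E\phi(\prod_j\Pi_j)\le CK$ for $\Pi_j=e^{tz_j}\pi_j$ and each $t\in\{0,3\}$.

When $x_j>1$ we have $h_j\ge0.98\,\rho(x_j-0.01)\ge\pi_j/2$. As $|z_j|\le2$, this gives

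$$|\Pi_j-1-tz_j|+\phi(\Pi_j)\le Cz_j^2+C\{\phi(h_j)+1\}\mathbf 1\{x_j>1\}.$$

Hence $\sum_j|\mathbb E\Pi_j-1|$ and $\sum_j|\mathbb E\Pi_j\log\Pi_j|$ are at most $CK$. In particular $\prod_j\mathbb E\Pi_j=1+O(K)$. By independence,

$$\mathbb E\phi\Big(\prod_j\Pi_j\Big)=\Big(\prod_j\mathbb E\Pi_j\Big)\Big(\sum_j\frac{\mathbb E\Pi_j\log\Pi_j}{\mathbb E\Pi_j}-1\Big)+1\le CK. \qquad\square$$

Lemma 4 gives $D\le CK$ for $K\le c_0$, and Lemma 2 gives it for $K>c_0$. This proves Theorem 1.

## 4 Optimality of iterated screening

### 4.1 A limit for every procedure

A *placement* of the model is obtained by permuting the coefficients within groups. All placements have the same rate $R$. The following bound is the usual Fano argument for support recovery, adapted to lists and exchangeable features.

**Theorem 2.** *Assume (A1). Consider any procedure that returns at most $d<m-s$ features. It may know the whole model except the placement. Averaged over placements, its probability of retaining all active features is at most*

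$$\frac{nR+\log2}{\log\{(m-s)/d\}}.$$

*Proof.* Choose the placement uniformly, and let $J_l$ be the position of the coefficient $\beta_l$ for $l\in S$. Let $A$ attain the minimum in (1). The design matrix $\mathbf X$ is independent of $J$, and the responses $\mathbf y$ are independent given $(\mathbf X,J)$. By (A1), $(Z_i,X_{i,J},Y_i)$ has the law of $(Z,X_S,Y)$. Therefore

$$I(J_A;\mathbf y\mid\mathbf X,J_{S\setminus A})\le n\{H(Y\mid X_{S\setminus A},Z)-H(Y\mid X_S,Z)\}=n|A|R .$$

Suppose that $J_A$ is redrawn given $J_{S\setminus A}$, independently of the data. The output then contains $J_A$ with probability at most $\{d/(m-s)\}^{|A|}$. The result follows from (5). $\square$

### 4.2 Attaining the limit

**Theorem 3.** *There is a universal constant $C$ such that, under (A1)–(A3), the condition*

$$nR\ge C(\log p+\Delta)$$

*implies $P(\widehat S=S)\ge1-11/n$ for the procedure of Section 2.3.*

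*Proof. Step 1: no inactive feature is recruited.* Fix $j\notin S$ and condition on all the triples $(Z_i,X_{i,S},Y_i)$. The $X_{ij}$ are then independent, and the law of $X_{ij}$ is at most $(1-s/m)^{-1}F_{i,g(j)}$.

The expression in braces in (2) integrates to one under $F_{i,g(j)}$. So for each configuration, the exponential of the sum in (2) has mean at most $(1-s/m)^{-n}\le2$. By Markov's inequality,

$$P\Big(\max_{j\notin S}U_j(S)>\lambda\Big)\le2pNe^{-\lambda}=2/n .$$

Outside this event, monotonicity of $U_j$ gives $M_t\subseteq S$ for every $t$.

*Step 2: approximating the link.* The function $u=G'/\max(G,1-G)$ increases up to the median of $G$ and decreases afterwards, by (A2). Also $G'\le u\le2G'\le2$. So the sets $J_k=\{u>2^{-k}\}\cap[-B,B]$ are intervals.

The function $u_0=\sum_{k=0}^{k_0}2^{-k}\mathbf 1_{J_k}$ satisfies $u_0\le4G'$ everywhere and $G'\le2u_0$ on $J_{k_0}$. Shrink each $J_k$ by length at most $2\eta$ to an interval $I_k$ with endpoints in $\mathcal L$, and let $\gamma$ be the resulting step function. Then $g_1=\min(G',2\gamma)$ satisfies

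$$\gamma/4\le g_1\le2\gamma,\qquad\int(G'-g_1)\le n^{-2}+2B\,2^{-k_0}+8\eta\le3n^{-2}. \tag{15}$$

Let $G_1$ be the distribution function with density proportional to $g_1$. Then $|G-G_1|\le3n^{-2}$.

*Step 3: an order of recruitment.* Let $P^0$ be the true law of $(Z,X_S,Y)$. Define $P^1$ as follows. The variable $Z$ keeps its law. Given $Z$, the $X_j$ with $j\in S$ are independent with laws $F_{g(j)}$. The response has success probability $G([\beta_0]+\sum_{j\in S}[\beta_j][X_j])$. Define $P^2$ in the same way with $G_1$ in place of $G$.

In total variation, sampling with replacement costs at most $s^2/m$, clipping at most $sn^{-3}$, and rounding at most $(2sB+1)\eta$. So the three laws are within $\tau=8n^{-2}$ of each other.

Under any two of them, a conditional entropy of $Y$ differs by at most $h(\tau)+\tau\log2$, where $h$ is the binary entropy. To see this, take a maximal coupling and condition also on the indicator of disagreement. The conditional informations below therefore differ between the three laws by at most $C/n$.

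Let $M$ be a proper subset of $S$ and put $A=S\setminus M$. Under $P^1$, Theorem 1 applies conditionally on each value of $(Z,X_M)$. Since its constant is universal, we may average to obtain

$$\sum_{j\in A}I_{P^1}(Y;X_j\mid X_M,Z)\ge C_0^{-1}I_{P^1}(Y;X_A\mid X_M,Z).$$

Hence some $j\in A$ satisfies

$$I_{P^2}(Y;X_j\mid X_M,Z)\ge R/C_0-C/n. \tag{16}$$

Starting from $M=\emptyset$, we obtain a deterministic ordering $j_1,j_2,\dots$ of $S$ such that (16) holds for $j=j_t$ and $M=\{j_1,\dots,j_{t-1}\}$.

*Step 4: the next feature has a large expected utility.* Fix such a pair $(M,j)$ and work under $P^2$. Take the configuration with the rounded true coefficients and the step function $\gamma$. Its slots hold the features of $M$ and the groups of the other active features apart from $j$. Unused slots have coefficient zero. Let $\ell$ be one summand of (2) for this configuration.

Condition on $(Z,X_M,Y)$, and let $\bar{\mathbb E}$ and $\mathrm{Ent}$ refer to $x\sim F_{g(j)}$. Let $q(x)$ be the probability of the observed response given $Z$, $X_M$ and $X_j=x$. The conditional density of $X_j$ is $r=q/\bar{\mathbb E}q$, and the left side of (16) equals $\mathbb E\,\mathrm{Ent}(r)$.

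By (15), a constant multiple $\tilde q$ of $q^\theta$ has the following property. The functions $\tilde q$, $q-\tilde q$ and $8\tilde q-q$ are nonnegative and monotone in the same direction. Put

$$\tilde r=\tilde q/\bar{\mathbb E}\tilde q,\qquad v=\tfrac78+\tfrac18\tilde r,$$

so that $\ell=\log v(X_j)$. Lemma 1, applied to $q$ and $8\tilde q-q$, gives $\mathrm{Ent}(r)\le128\,\mathrm{Ent}(\tilde r)$. By (4), $\mathrm{Ent}(\tilde r)\le128\,\mathrm{Ent}(v)$.

Moreover, $r-\tilde r/8$ has mean $7/8$ and is monotone in the same direction as $v$. Harris's inequality gives $\bar{\mathbb E}(r\log v)\ge\bar{\mathbb E}(v\log v)=\mathrm{Ent}(v)$. Therefore

$$\mu:=\mathbb E\ell\ge\mathbb E\,\mathrm{Ent}(v)\ge cR-C/n. \tag{17}$$

*Step 5: concentration.* Let $\Lambda=2\log n$ and $\bar\ell=\min(\ell,\Lambda)$. We have $v\le2/\bar{\mathbb E}q$. Since $Y$ is binary, $P^2(\bar{\mathbb E}q\le t)\le2t$. Hence $\mathbb E\bar\ell\ge\mu-4n^{-2}$.

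Also $r\le64v$, and $v\min(\log v,\Lambda)^2\le C\Lambda\phi(v)$ for $v\ge7/8$. With (17), this gives $\mathbb E\bar\ell^{\,2}\le C\Lambda\mu$.

Now use $\bar\ell\ge\log(7/8)$ and $e^{-x}\le1-x+x^2$ for $x\ge-1$. For $t=c/\Lambda$ we obtain

$$\mathbb Ee^{-t\bar\ell}\le\exp\{-t(\mu/2-4n^{-2})\}.$$

So for $n$ independent observations from $P^2$,

$$P\{U_j(M)\le\lambda\}\le\exp\{-t(n\mu/2-1-\lambda)\}\le n^{-2}.$$

The last inequality follows from (17), from $\lambda\le\log p+C\Delta$, and from the assumed bound on $nR$.

There are at most $n$ pairs $(M,j)$ in the ordering. Returning from $P^2$ to $P^0$ costs at most $n\tau=8/n$. Thus, with probability at least $1-9/n$, all their utilities exceed $\lambda$. Together with Step 1 and monotonicity, this gives $\{j_1,\dots,j_t\}\subseteq M_t\subseteq S$ for every $t\le|S|$. Hence $\widehat S=S$. $\square$

**Corollary 1.** *Assume (A1)–(A3), $m\ge\sqrt p$ and $\Delta\le\log p$. Suppose that some procedure uses $n_0$ observations, returns at most $p^{1/4}$ features, and retains all active features with probability at least $1/2$ for every placement. If $n\ge Cn_0$, where $C$ is universal, then $P(\widehat S=S)\ge1-11/n$.*

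*Proof.* We have $(m-s)/p^{1/4}\ge p^{1/4}/2$ and $p\ge12^4$. Theorem 2 gives

$$n_0R\ge\tfrac18\log p-\tfrac32\log2\ge\frac{\log p}{100}.$$

Now apply Theorem 3. $\square$

The competing procedure may be tailored to the true link, coefficients and feature distribution, and may use unlimited computation. It is also asked only to screen, not to select. In this regime, all these advantages together save at most a constant factor in the sample size.

## 5 Linear and Poisson regression

We finally show that a bounded loss cannot be expected for other generalized linear models.

Call a procedure *one-at-a-time with budget $d$* if it has the following form. At each of $d$ steps it chooses a score function on $\mathbb R^n$, using $\mathbf y$ and the values of the columns recruited so far. It then recruits the remaining column with the highest score, breaking ties by a random order fixed in advance. Its output is a subset of the recruited columns.

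Scores may be reused and recruited columns may be ignored, so batches and deletion are allowed. The class contains the vanilla ISIS of Fan, Samworth and Wu with any loss and penalty, provided that at most $d$ features are ever recruited.

**Proposition 1.** *Let $X_1,\dots,X_p$ be independent standard normal variables. Given $\mathbf x$, let $Y$ be either $N(b(X_1+X_2),1)$ or Poisson with mean $\exp(b+X_1+X_2)$.*

*(i) For every $b$, a one-at-a-time procedure with budget $d<p-1$ recruits an active feature with probability at most*
$$\frac{(n+2)\log2}{\log\{(p-1)/d\}}.$$

*(ii) For every $\delta>0$ there is a $b$, not depending on $p$, such that maximum likelihood over all pairs selects $\{1,2\}$ with probability at least $1-1/p$ whenever $n\ge\delta\log p$.*

*Proof.* (i) Let $E_1$ be the event that column 1 is recruited when the procedure is run with column 2 withheld. Define $E_2$ similarly. If the full run recruits an active column and the first such column is $j$, then $E_j$ occurs.

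Replace column 1 by an independent copy. By symmetry, $E_1$ then has probability at most $d/(p-1)$. The divergence between the original and modified laws is

$$nI(Y;X_1)\le nI(X_1+X_2;X_1)=\tfrac n2\log2 .$$

Apply (5), and add the same bound for $E_2$.

(ii) A wrong pair has likelihood at least that of the true pair with probability at most $\varrho^n$. Here $\varrho$ is the expected Hellinger affinity of the two conditional laws of $Y$. It depends only on $b$ and on whether the two pairs overlap.

The two sums of features differ almost surely. So $\varrho\to0$ as $b\to\infty$, by dominated convergence. Choose $b$ such that $\varrho\le e^{-3/\delta}$ in both cases, and sum over fewer than $p^2$ pairs. $\square$

With $d\le p^{1/4}$, one-at-a-time screening thus needs at least $c\log p$ observations in these models to succeed with probability $1/2$. Exhaustive search needs only $\delta\log p$, with $\delta$ arbitrarily small. By Corollary 1, no such gap occurs for a binary response under its conditions.
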